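# Minimax Estimation Via Polynomials Of The Data: The Degree Needed To Match Block Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai's BlockShrink estimator attains optimal rates in problems where every linear estimator loses a power of the sample size $n$. We determine how much nonlinearity this requires, measured by the degree $d$ of the estimator as a polynomial in the observations. The setting is equispaced Gaussian regression with squared error at the sample points.

We find the order of the minimax risk at every degree, with no logarithmic gap, over Besov bodies with $p<2$ and, under two conditions on their parameters, over the Hall–Kerkyacharian–Picard classes. For functions of bounded variation it is $n^{-2/3}+(nd)^{-1/2}$. For a sequence version of the Hall–Kerkyacharian–Picard classes with a growing number of irregular coefficients, we also find the exact constant below the critical degree.

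Finally, we find the order of the price of adapting to an interval $[\alpha_0,\beta]$, $\alpha_0>0$, of Hölder classes of fixed radius, at every degree, globally and at a point. The global price is bounded if and only if $d$ is at least of order $n^{(\beta-\alpha_0)/(1+2\beta)}$. A polynomial form of block thresholding attains all these rates.

**Keywords:** Adaptation; Block Thresholding; Low-Degree Polynomials; Minimax Lower Bounds; Nonparametric Regression.

**AMS Subject Classification:** Primary 62G08, Secondary 62C20, 41A17.

## 1 Introduction

Suppose that we observe
$$y_i=f(i/n)+z_i,\qquad i=1,\dots,n=2^J, \tag{1}$$
with independent $N(0,1)$ errors. We also write $f$ for the vector $(f(i/n))$, and $|\cdot|$ for the Euclidean norm. The global risk of an estimator is $n^{-1}E|\hat f-f|^2$. Its local risk is the mean squared error at one sample point.

Cai [4] proved that BlockShrink, which keeps or discards wavelet coefficients in blocks, adaptively attains the global rate $n^{-2\alpha/(1+2\alpha)}$. This holds over Hölder classes and over the larger classes $\mathcal F$ of Hall, Kerkyacharian and Picard [14], whose members may have jumps and oscillations. At a point, BlockShrink attains the rate $(\log n/n)^{2\alpha/(1+2\alpha)}$ over Hölder classes.

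These rates cannot be improved ([3], [16]). It remains to ask whether an estimator of much simpler form can attain them. Two restrictions are well understood (see the survey [7]).

- Linear estimators lose a power of $n$ over sufficiently inhomogeneous classes ([19], [13], [12]).
- Estimators that treat each wavelet coefficient separately cannot be rate adaptive, and the number of coefficients pooled must be at least of order $\log n$ ([6]).

Neither result says what a cubic estimator can do, or one of degree $\log n$. Such an estimator is nonlinear and may pool all the data.

We treat every degree $d$. The lower bounds apply to arbitrary polynomials in $y_1,\dots,y_n$, with no condition on their coefficients or on the basis used. There are three main findings.

1. Over $\mathcal F$, under the conditions of Theorem 1, the minimax risk at degree $d$ has the order of the unrestricted risk plus the linear risk with the irregularities divided by $d$. In the sequence version, under the conditions of Theorem 2, the second term gives the exact constant.
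2. Over a Besov body with $p<2$ the corresponding divisor is only $d^{1-p/2}$.
3. Adaptation to Hölder smoothness needs a degree that is a power of $n$, even for two classes. We find its exact order for intervals and for finite sets of smoothness indices. For some intervals, estimators of degree up to a positive power of $n$ pay the same order of price as linear ones.

The closest earlier work is that of Donoho, Liu and MacGibbon [13] and Donoho and Johnstone [12], which gives the cases $d=1$ and $d=\infty$ of our Besov theorem. We know of no earlier rates for the degrees in between. For real-valued functionals, limits of quadratic estimators were found in [8], and polynomial estimators of high degree were used in [17] and [9].

Degree is also used as a proxy for computing time in planted problems (Schramm and Wein [21]). Koehler and Mossel [15] showed that the proxy fails for reconstruction on trees. It fails here too, since BlockShrink runs in time $O(n)$. Our bounds therefore concern the form of an estimator and do not assert computational hardness.

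Section 2 fixes notation, Section 3 describes the procedure, and Section 4 defines the classes. The results are in Section 5, examples in Section 6, and proofs in Section 7.

## 2 Wavelets And Polynomial Estimators

For $d\ge1$, let $\mathcal P_d$ be the set of estimators whose coordinates are polynomials of total degree at most $d$ in $Y=(y_i)$. Put
$$R_d(\mathcal G)=\inf_{\hat f\in\mathcal P_d}\ \sup_{f\in\mathcal G}\ n^{-1}E|\hat f-f|^2,\qquad N_\alpha=n^{1/(1+2\alpha)}.$$
Constants $c,C$, and those implied by $\asymp$, may depend on the classes but never on $n$ or $d$. Throughout, $n$ is sufficiently large.

We use a discrete form of Alpert's piecewise polynomial wavelets [1]. Fix an integer $D\ge1$, and let $I_{jk}=(k2^{-j},(k+1)2^{-j}]$ for $0\le k<2^j$. Let $V_j\subset\mathbb R^n$ consist of the vectors that agree on each $I_{jk}$ with a polynomial of degree less than $D$. Then $V_J=\mathbb R^n$, and $V_{j+1}\ominus V_j$ is the orthogonal sum of spaces $W_{jk}$ supported on $I_{jk}$. We call these spaces *cells*. Each has dimension at most $D$.

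Let $X_{jk}$ and $\theta_{jk}$ be the coordinate vectors of $Y$ and $f$ in an orthonormal basis of $W_{jk}$. The $X_{jk}$ are independent $N(\theta_{jk},I)$. We have
$$|\theta_{jk}|\le (n2^{-j})^{1/2}\inf_{\deg P<D}\ \sup_{I_{jk}}|f-P|,\qquad \max_i|v_i|\le C(2^j/n)^{1/2}|v|\quad(v\in V_{j+1}). \tag{2}$$
The first bound holds because $W_{jk}$ is orthogonal to polynomials. The second is the equivalence of the maximum and root mean square norms for polynomials of bounded degree on an equispaced grid.

## 3 The Polynomial Block Procedure

For an odd integer $r\ge1$, define
$$S_r(v)=\frac{\sin(r\arcsin v)}{rv}=1-\frac{r^2-1}{3!}v^2+\frac{(r^2-1)(r^2-9)}{5!}v^4-\cdots .$$
This is an even polynomial of degree $r-1$. The coefficient of $v^{2i}$ has modulus at most $r^{2i}/(2i+1)!$. The two expressions give
$$\begin{aligned}&|S_r(v)|\le\min\{1,(r|v|)^{-1}\},\qquad 1-S_r(v)^2\le r^2v^2&&(|v|\le1),\\ &|S_r(v)-1|\le e^{r|v|}-1&&(v\in\mathbb R).\end{aligned} \tag{3}$$

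We also use the majority polynomial, a standard amplifier in complexity theory (see [11]):
$$H_h(u)=\sum_{i=h}^{2h-1}\binom{2h-1}{i}u^i(1-u)^{2h-1-i}.$$
On $[0,1]$ it satisfies $0\le H_h(u)\le\min\{1,(4u)^h\}$ and $1-H_h(u)=H_h(1-u)$.

Given a block dimension $L$, an integer $h\ge1$ and a bound $A>0$, set
$$\lambda=25\,(L+h+h^2A^2/d^2)^{1/2}.$$
If $A\le\lambda$, let $F=0$. Otherwise let $r$ be the least odd integer not below $2A/\lambda$, put $B=r\lambda$, and define
$$F(x)=w(|x|)\,x,\qquad w(t)=H_h\big(1-S_r(t/B)^2\big),\qquad x\in\mathbb R^L .$$
The weight $w$ replaces the indicator in BlockShrink. The next lemma is a polynomial counterpart of the block oracle inequality in [5].

**Lemma 1** *The map $F$ is a polynomial of degree at most $d$. If $X\sim N(\theta,I_L)$ and $|\theta|\le A$, then, with an absolute constant $C$,*

(i) $E|F(X)-\theta|^2\le C\lambda^2$;

(ii) $E(F_i(X)-\theta_i)^2\le C(\theta_i^2+|\theta|^2/\lambda^2+e^{-h})$ *for each $i$.*

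The procedure takes as inputs the degree $d$, a number $N=2^{j_*}\le n$, and bounds $A_j$. It has three steps.

1. Transform the data, and keep their projection on $V_{j_*}$ unchanged.
2. At each level $j_*\le j<J$, put $h_j=j-j_*+1$. Group the cells into blocks of $h_j$, the last possibly shorter. Apply $F$ to each block with $h=h_j$ and $A=h_j^{1/2}A_j$.
3. Invert the transform.

Thresholds that grow with $j-j_*$ go back to Delyon and Juditsky [10].

The estimator belongs to $\mathcal P_d$. Suppose that $|\theta_{jk}|\le A_j$ for all $j\ge j_*$ and all $k$. By Lemma 1, a block with mean $\theta_{(jb)}$ has risk at most $C\min(\lambda^2,|\theta_{(jb)}|^2+Le^{-h_j})$. Since $L\le Dh_j$ and $\sum_{j\ge j_*}2^je^{-h_j}\le CN$,
$$E|\hat f-f|^2\le C(N+\Sigma_1+\Sigma_2), \tag{4}$$
where
$$\Sigma_1=\sum_{j\ge j_*}\sum_b\min(|\theta_{(jb)}|^2,h_j),\qquad \Sigma_2=\sum_{j\ge j_*}\sum_b\min(|\theta_{(jb)}|^2,h_j^3A_j^2/d^2).$$
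The sum $\Sigma_1$ is the usual cost of block thresholding, and $\Sigma_2$ is the cost of limiting the degree.

## 4 The Function Classes

The Hölder class $\Lambda^\alpha(M)$ consists of the functions with $|f^{(m)}(x)-f^{(m)}(y)|\le M|x-y|^{\alpha-m}$, where $m=\lceil\alpha\rceil-1$.

**Definition 1** ([14], [4]) *Let $0\le\alpha_1<\alpha\le D$, $0\le\gamma<(1+2\alpha_1)/(1+2\alpha)$, $M_1,M_2,M_3>0$ and $\nu\ge1$, and fix $j_0$. The windows of level $j$ are the sets $[k2^{-j},(k+\nu)2^{-j}]\cap[0,1]$, $0\le k<2^j$. A function $f$ is in $\mathcal F$ if, for each $j\ge j_0$, at most $M_32^{j\gamma}$ windows can be declared exceptional so that:*

- *on an exceptional window, $f$ is uniformly within $M_12^{-j\alpha_1}$ of a polynomial of degree less than $D$;*
- *on any other window, the same holds with $M_22^{-j\alpha}$.*

In [4] the polynomial must also interpolate $f$ at the left end of the window. This changes $M_1$ and $M_2$ by at most a factor 2.

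By (2), for $f\in\mathcal F$ and $j\ge j_0$,
$$|\theta_{jk}|\le\begin{cases}M_1\sqrt n\,2^{-j(\alpha_1+1/2)}&\text{for at most }M_32^{j\gamma}\text{ exceptional }k,\\ M_2\sqrt n\,2^{-j(\alpha+1/2)}&\text{for the other }k.\end{cases} \tag{5}$$
For $f\in\Lambda^\alpha(M)$ with $\alpha\le D$, the second bound holds for all $j,k$ with $M_2=M$.

We also consider two sequence classes. Take any orthonormal basis of $\mathbb R^n$ arranged in levels $0\le j<J$ of $2^j$ vectors each, with one further vector whose coefficient is unrestricted. The procedure then applies with single coefficients as cells.

- The body $\Theta_{\mathcal F}$ is defined by (5) at all levels, with parameters as in Definition 1.
- The Besov body $\Theta^\alpha_{p,q}(M)$ is defined by $\|(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p)_j\|_q\le M\sqrt n$.

## 5 Optimal Rates At A Given Degree

### 5.1 Global Estimation Over One Class

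**Theorem 1** *Suppose that $\alpha_1\le D-1$ and $M_3\ge(D+1)(\nu+1)$, and put $s=\alpha_1+(1-\gamma)/2$. Then, uniformly in $d\ge1$,*
$$R_d(\mathcal F)\asymp n^{-\frac{2\alpha}{1+2\alpha}}+n^{-\frac{2s}{1+2s}}\,d^{-\frac{2}{1+2s}} .$$

The two conditions are used only in the lower bound. When $s<\alpha$, the rate of BlockShrink is attainable exactly when $d$ is at least of order $n^{(\alpha-s)/(1+2\alpha)}$. Below this degree, the sequence version has an exact answer.

**Theorem 2** *Let $\gamma>0$ and $s=\alpha_1+(1-\gamma)/2<\alpha$. Let $d=d_n$ be odd, bounded or not, with $d=o(n^{(\alpha-s)/(1+2\alpha)})$. Put $E_j=M_1^2M_3\,n2^{-2js}/d^2$. Then both $R_d(\Theta_{\mathcal F})$ and $R_{d+1}(\Theta_{\mathcal F})$ equal*
$$\frac{1+o(1)}{n}\sum_{j=0}^{J-1}\frac{2^jE_j}{2^j+E_j}.$$

Thus the degree enters only through $M_1/d$, and passing to the next even degree gains nothing.

Besov bodies allow the number of large coefficients to be traded against their size. This lowers the value of a given degree.

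**Theorem 3** *Let $0<p<2$, $0<q\le\infty$ and $s=\alpha+1/2-1/p>0$. Then, uniformly in $d\ge1$,*
$$R_d(\Theta^\alpha_{p,q}(M))\asymp n^{-\frac{2\alpha}{1+2\alpha}}+n^{-\frac{2s}{1+2s}}\,d^{-\frac{2-p}{1+2s}} .$$
*In particular, the minimax rate is attainable exactly when $d$ is at least of order $n^{1/(p(1+2\alpha))}$.*

**Remark 1** In the Haar basis, the sample vectors of functions with total variation at most $M$ form a set between $\Theta^1_{1,1}(M/4)$ and $\Theta^1_{1,\infty}(M)$. For this class, therefore, $R_d\asymp n^{-2/3}+(nd)^{-1/2}$.

### 5.2 Adaptation, Globally And At A Point

Set $\ell=1$ for the global risk, and $\ell=\log n$ for the risk at a sample point $x_0$. The target risk over $\Lambda^\alpha(M)$ is $\delta_\alpha^2$, where
$$\delta_\alpha=(\ell/n)^{\alpha/(1+2\alpha)}.$$

Fix $M$ and a set $\mathcal A$ with least element $\alpha_0>0$ and greatest element $\beta\in(\alpha_0,D]$. The *price of adaptation* $K_n(d,\mathcal A)$ is the infimum of the numbers $K\ge1$ for which one estimator in $\mathcal P_d$ has risk at most $K\delta_\alpha^2$ over $\Lambda^\alpha(M)$ for every $\alpha\in\mathcal A$. Put $N_0=n\delta_\beta^2$.

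**Theorem 4** *For either risk, uniformly in $d\ge1$ and in $x_0$,*
$$K_n(d,[\alpha_0,\beta])\asymp\inf_{N\ge N_0}\Big\{\frac N{N_0}+\sup_{\alpha_0\le\alpha\le\beta}\frac{\min(N^{-2\alpha},\,N^{-2\alpha_0}d^{-2})}{\delta_\alpha^2}\Big\}. \tag{6}$$
*Along a sequence $d=d_n$, the price is bounded if and only if $\liminf d_n/d_n^*>0$, where*
$$d_n^*=(n/\ell)^{\frac{\beta-\alpha_0}{1+2\beta}}\ \ell^{-\alpha_0-1/2}.$$
*For every $d$, the price is at least $c\,(d_n^*/d)^{4\alpha_0/(1+2\alpha_0)^2}$.*

An estimator of polylogarithmic degree therefore pays a power of $n$, whereas term-by-term thresholding pays only a logarithm.

For a finite set of classes the critical degree is smaller, and it depends on at most three of them.

**Theorem 5** *Let $\mathcal A$ be finite, with second greatest element $\beta'$, possibly equal to $\alpha_0$. For either risk, $K_n(d_n,\mathcal A)$ is bounded if and only if $d_n$ is at least of order*
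$$(n/\ell)^{\frac{\beta'}{1+2\beta'}-\frac{\alpha_0}{1+2\beta}}\ \ell^{-\alpha_0}.$$

The degree that suffices for global adaptation over an interval also gives the other guarantees of BlockShrink in that range.

**Theorem 6** *Let $0\le\alpha_0<\beta\le D$ and $M>0$. There is one estimator of degree at most $\lceil n^{(\beta-\alpha_0)/(1+2\beta)}\rceil$ with both of the following properties.*

- *Its global risk is $O(n^{-2\alpha/(1+2\alpha)})$ over each $\mathcal F$ with $\alpha_0\le\alpha_1<\alpha\le\beta$ and $M_1,M_2\le M$.*
- *It attains the global and local target rates over each $\Lambda^\alpha(M)$ with $\alpha\in[\alpha_0,\beta]$, $\alpha>0$.*

## 6 Examples

Table 1 lists some critical degrees. The risk is global except in the last row. The first row assumes the condition on $M_3$ in Theorem 1.

Table 1: Order Of The Least Degree That Attains The Optimal Rate

| Problem | Degree |
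|---|---|
| $\mathcal F$ with $\alpha=1$, $\alpha_1=\gamma=0$ (allows jumps) | $n^{1/6}$ |
| Bounded variation | $n^{1/3}$ |
| Hölder, $\alpha\in\{1,2\}$ | $n^{2/15}$ |
| Hölder, $\alpha\in[1,2]$ | $n^{1/5}$ |
| Hölder, $\alpha\in[1,2]$, at a point | $n^{1/5}(\log n)^{-17/10}$ |

The first two problems have the same linear rate $n^{-1/2}$ and the same minimax rate $n^{-2/3}$, yet they need different degrees.

Formula (6) can also have a plateau. Take the global risk, and put
$$x=\Big(\frac{1+\beta}{1+2\beta}\Big)^2,\qquad \alpha^*=\frac{\beta}{2+2\beta}.$$
If $\alpha_0<\alpha^*$, then
$$K_n(d,[\alpha_0,\beta])\asymp n^{\beta^2/(1+2\beta)^2}\qquad\text{for all }1\le d\le n^{x(\alpha^*-\alpha_0)}.$$

To see this, note that $2\alpha/(1+2\alpha)-2\alpha x$ has its maximum $(1-\sqrt x)^2$ at $\alpha^*$. For the stated degrees, both terms in (6) then equal the displayed power at $N=n^x$. The first term increases in $N$ and the second decreases.

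For $\alpha\in[1/8,1]$, for instance, the price stays at its linear order $n^{1/9}$ up to degree $n^{1/18}$, and becomes bounded at degree $n^{7/24}$.

## 7 Proofs

The lower bounds combine the information inequality, as in Brown and Low [2], with inequalities for polynomials. Bounding a degree by reduction to one variable is a familiar method in complexity theory (see Paturi [20]). We use Bernstein's inequality
$$|P'(0)|\le \frac dA\max_{|u|\le A}|P(u)|\qquad(\deg P\le d), \tag{7}$$
and three lemmas, proved with Lemma 1 in Section 7.6. The first is a weighted estimate of a known type (compare [18]).

**Lemma 2** *For each integer $\kappa\ge1$ there are $c_\kappa\in(0,1/2)$ and $C_\kappa$ such that, if $\deg Q\le d$ and $0<t\le c_\kappa A/d$, then*
$$Q(0)^2\le C_\kappa\int_{t\le|u|\le A}Q(u)^2\Big(\frac t{|u|}\Big)^{\kappa}\frac{du}{|u|}.$$

**Lemma 3** *Let $\omega_0,\dots,\omega_{N-1}\in\mathbb R^n$ be orthogonal vectors of equal nonzero length, divided into groups of equal size. Let $\hat f\in\mathcal P_d$ satisfy $E_0|\hat f|^2\le N/4$. Then there are a group $G$, a vector $v=\sum_{k\in G}\pm\omega_k$, and a polynomial $Q$ of degree less than $d$ such that $Q(0)\ge1/2$ and*
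$$u^2Q(u)^2|v|^2\le\max_{f=\pm uv}E_f|\hat f-f|^2\qquad(u\in\mathbb R).$$

**Lemma 4** *Let the coordinates $\theta_k$ of $f$ in an orthonormal basis be independent, with compactly supported laws $\pi_k$. For each $k$ in a set $\mathcal K$, assume that:*

- *$\pi_k(\{0\})\ge \zeta_k>0$;*
- *$\int b^2\,d\pi_k\ge e_k\,b'(0)^2$ for all polynomials $b$ of degree at most $d$, where $e_k>0$;*
- *there is an event $\Omega_k$, determined by the other coordinates and of probability at least $P_0>0$, on which $f\in\mathcal G$ almost surely.*

*Then*
$$nR_d(\mathcal G)\ge P_0\sum_{k\in\mathcal K}\frac{e_k\zeta_k}{e_k+\zeta_k}.$$

We also need the usual bump functions. Let $\omega$ be bounded and piecewise continuous, vanish outside $(0,1]$, and have $\omega(1/2)=1$. For a power of two $N\le n/2$, put $\omega_k(x)=\omega(Nx-k)$, $0\le k<N$. Their sample vectors are orthogonal, with a common squared length of order $n/N$. If $\omega$ is infinitely differentiable on $\mathbb R$, then
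$$\sum_k u_k\omega_k\in\Lambda^\alpha(M)\quad\text{whenever}\quad\max_k|u_k|\le c_0N^{-\alpha}, \tag{8}$$
with one constant $c_0>0$ for all $0<\alpha\le D$.

Taking $N\asymp N_\alpha$ and a small $M$ in (8) shows that $\mathcal F$ contains a cube of constant side and of dimension of order $N_\alpha$. A single level of $\Theta^\alpha_{p,q}(M)$ contains such a cube too. A product of two-point priors then gives the classical bound $nR_d\ge cN_\alpha$ for both classes.

### 7.1 Proof of Theorem 1

Let $N=2^{j_*}$ be the least power of two not below $\max\{N_\alpha,(n/d^2)^{1/(1+2s)}\}$. We must show that $nR_d(\mathcal F)\asymp N$.

*Upper bound.* Use the procedure with $A_j=M_1\sqrt n\,2^{-j(\alpha_1+1/2)}$. By (5), this bounds all cells at levels $j\ge j_*$ when $n$ is large.

The blocks with no exceptional cell have total energy at most $CnN^{-2\alpha}\le CN_\alpha$. There are at most $M_32^{j\gamma}$ other blocks at level $j$. Since $\min(A_j^2,1)\le A_j^{2\gamma/(1+2\alpha_1)}$, their contribution to $\Sigma_1$ is at most
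$$C\sum_j2^{j\gamma}h_j\min(A_j^2,1)\le CJ^2n^{\gamma/(1+2\alpha_1)}=o(N_\alpha). \tag{9}$$
Their contribution to $\Sigma_2$ is at most
$$C\sum_{j\ge j_*}h_j^3\,n2^{-2js}/d^2\le CN\sum_{h\ge1}h^32^{-2sh}\le CN. \tag{10}$$
Now apply (4).

*Lower bound.* By the classical bound, we may assume that $N\asymp(n/d^2)^{1/(1+2s)}$. Let $\omega$ be the B-spline of degree $D-1$ with knots $0,1/D,\dots,1$, scaled so that $\omega(1/2)=1$. Divide the $\omega_k$ into groups of $g$ consecutive functions, where $g$ is the power of two in $(N^\gamma/2,N^\gamma]$.

We claim that $f=u\sum_{k\in G}\pm\omega_k$ belongs to $\mathcal F$ for every group $G$ when $|u|\le cN^{-\alpha_1}$.

- If $2^j\le N$, at most $2^jg/N+\nu+1\le(\nu+2)2^{j\gamma}$ windows meet the support of $f$. On these, $|f|\le C|u|\le M_12^{-j\alpha_1}$.
- If $2^j>N$, at most $(Dg+1)(\nu+1)\le M_32^{j\gamma}$ windows contain a knot. On these, the error of polynomial approximation is at most $C|u|(N2^{-j})^{D-1}$. This is at most $M_12^{-j\alpha_1}$ because $\alpha_1\le D-1$.

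On all remaining windows $f$ is a polynomial of degree less than $D$. This proves the claim.

Let $\hat f\in\mathcal P_d$ and $\rho=\sup_{\mathcal F}E|\hat f-f|^2$. If $\rho>N/4$ we are done. Otherwise apply Lemma 3, and then (7) to $uQ(u)$. Since $|v|^2\asymp gn/N$,
$$\rho\ge c\,\frac{gn}{N}\cdot\frac{N^{-2\alpha_1}}{d^2}\asymp \frac{nN^{-2s}}{d^2}\asymp N.\qquad∎$$

### 7.2 Proof of Theorem 2

Keep $N$, $j_*$ and $A_j$ from Section 7.1. Now $N_\alpha=o(N)$, and
$$E_j=M_32^{j\gamma}A_j^2/d^2\asymp N(N/2^j)^{2s}.$$
Fix $\epsilon\in(0,1)$ and an integer $T$, and call the levels with $|j-j_*|\le T$ *central*. The sum in the theorem is of order $N$. Its noncentral terms total at most $\epsilon_TN$, where $\epsilon_T$ denotes a quantity tending to zero as $T\to\infty$. We let $n\to\infty$ first, and then $T\to\infty$ and $\epsilon\to0$.

*Upper bound at degree $d$.* At the noncentral levels use the estimator of Section 7.1. The lower levels cost at most $2^{-T}N$. The upper levels cost $o(N)$ plus tails of the convergent series in (10) and of $C\sum2^je^{-h_j}$. The total is at most $(\epsilon_T+o(1))N$.

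At a central level put $B=(1+\epsilon)A_j$ and $\tau=2^j/(2^j+E_j)$. Estimate each coefficient $\theta$ from $X=\theta+z$ by the polynomial of degree $d$
$$\hat\theta=X-\tau XS_d(X/B).$$
Note that $B^2/d^2\asymp N^{1-\gamma}\to\infty$.

A nonexceptional coefficient is $o(1)$, uniformly, because $N_\alpha=o(N)$. Its error is
$$(1-\tau)z-\tau\theta+\tau X\big(1-S_d(X/B)\big).$$
By (3) and dominated convergence, its risk is $(1-\tau)^2+o(1)$.

For an exceptional coefficient, (3) bounds the error by $|z|+\tau B/d$ on the event $|z|\le\epsilon A_j$. Off this event, $|X|\le(1+1/\epsilon)|z|$ and the error is at most $|z|+|X|e^{|X|}$. That part contributes $o(1)$ to the risk, since $A_j\to\infty$.

The risk of a central level is therefore at most
$$2^j(1-\tau)^2+(1+\epsilon)^2\tau^2E_j+o(N)\le(1+\epsilon)^2\frac{2^jE_j}{2^j+E_j}+o(N).$$

*Lower bound at degree $d+1$.* The odd part of a polynomial $b$ of degree at most $d+1$ has degree at most $d$. So (7) gives $|b'(0)|\le d\max_{[-1,1]}|b|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$, of total variation at most $d$, with $b'(0)=\int b\,d\sigma$ for all such $b$. By the Cauchy–Schwarz inequality, the probability measure $\pi$ proportional to $|\sigma|$ satisfies
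$$\int b^2\,d\pi\ge b'(0)^2/d^2.$$

Set the noncentral coefficients to zero, and draw the central ones independently. At level $j$, a coefficient is $A_j$ times a draw from $\pi$ with probability $\eta_j=(1-\epsilon)M_32^{j(\gamma-1)}$, and is zero otherwise.

Let $\Omega_{jk}$ be the event that, leaving out $\theta_{jk}$, each central level $i$ has at most $M_32^{i\gamma}-1$ nonzero coefficients. On this event $f\in\Theta_{\mathcal F}$. Since $\gamma>0$, Chebyshev's inequality gives $P(\Omega_{jk})\to1$ uniformly.

Apply Lemma 4 at degree $d+1$, with $\zeta_{jk}=1-\eta_j\to1$ and $e_{jk}=\eta_jA_j^2/d^2=(1-\epsilon)E_j2^{-j}$. This gives
$$nR_{d+1}(\Theta_{\mathcal F})\ge(1-\epsilon-o(1))\sum_{j\text{ central}}\frac{2^jE_j}{2^j+E_j}.$$
Since $R_{d+1}\le R_d$, the theorem follows. ∎

### 7.3 Proof of Theorem 3

Let $N=2^{j_*}$ be the least power of two not below $\max\{N_\alpha,(n/d^{2-p})^{1/(1+2s)}\}$. The second entry attains the maximum exactly when $d^p\le N_\alpha$.

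*Upper bound.* Take $A_j=M\sqrt n\,2^{-js}$. As $p<2$, we have $\sum_b|\theta_{(jb)}|^p\le A_j^p$. The inequality $\min(x^2,y^2)\le x^py^{2-p}$ gives
$$\Sigma_1+\Sigma_2\le\sum_{j\ge j_*}\big(h_jA_j^p+h_j^3A_j^2d^{p-2}\big)\le C\big(n^{p/2}N^{-sp}+nN^{-2s}d^{p-2}\big)\le CN.$$
The last step uses $1+sp=p(\alpha+1/2)$.

*Lower bound.* We may assume that $d^p\le N_\alpha$. We use a prior that mixes many amplitudes. Put
$$A=2^{-1/p}M\sqrt n\,N^{-s},\qquad t=c_1A/d,\qquad \eta=\min\{1,A^p/(4Nt^p)\},$$
with $c_1$ from Lemma 2. Give the $N$ coefficients at level $j_*$ independent laws $\pi$, with density $\eta t^3u^{-4}$ on $t\le|u|\le A$ and the remaining mass at zero. Set all other coefficients to zero. Then $\pi(\{0\})\ge1/3$ and $\int|u|^pd\pi\le2\eta t^p$.

By Markov's inequality, $\Omega_k=\{\sum_{i\ne k}|\theta_i|^p\le A^p\}$ has probability at least $1/2$. On $\Omega_k$ we have $\sum_i|\theta_i|^p\le2A^p$, so $f\in\Theta^\alpha_{p,q}(M)$.

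Write the odd part of a polynomial $b$ of degree at most $d$ as $uQ(u)$. By the symmetry of $\pi$ and Lemma 2 with $\kappa=1$,
$$\int b^2d\pi\ge\int u^2Q(u)^2d\pi=\eta t^2\int_{t\le|u|\le A}Q(u)^2\frac t{|u|}\frac{du}{|u|}\ge\frac{\eta t^2}{C_1}\,b'(0)^2.$$
Lemma 4 now gives
$$nR_d\ge c\min(N,\ Nt^2,\ A^pt^{2-p}).$$
Since $A^2\asymp Nd^{2-p}$, we have $A^pt^{2-p}\asymp N$ and $t^2\asymp Nd^{-p}\ge1$. Hence $nR_d\ge cN$. ∎

### 7.4 Proof of Theorem 4

*Upper bound.* Rounding $N$ up to a power of two at most doubles the expression in braces in (6). If $N\ge n$, the estimator $Y$ has price at most $n/N_0\le N/N_0$. Otherwise use the procedure with $A_j=M\sqrt n\,2^{-j(\alpha_0+1/2)}$.

Let $f\in\Lambda^\alpha(M)$. Level $j$ has at most $2^{j+1}/h_j$ blocks, so
$$\Sigma_1\le C\sum_j\min(n2^{-2j\alpha},2^j)\le CN_\alpha,\qquad \Sigma_2\le Cn\min(N^{-2\alpha},N^{-2\alpha_0}d^{-2}). \tag{11}$$
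For a single cell, the two parts of Lemma 1 and the bound $\lambda^2\ge h_j$ give
$$E|\hat\theta_{jk}-\theta_{jk}|^2\le C\min\big(n2^{-j(1+2\alpha)},\ h_j+h_j^3A_j^2/d^2\big)+Ce^{-h_j}. \tag{12}$$
Only one cell at each level affects $x_0$. By (2), Minkowski's inequality and $h_j\le J$, the root mean squared error at $x_0$ is at most
$$C\Big\{(N/n)^{1/2}+\sum_j\min\big(2^{-j\alpha},(2^jJ/n)^{1/2}\big)+\min(N^{-\alpha},N^{-\alpha_0}/d)\Big\}.$$
The middle sum is $O((\log n/n)^{\alpha/(1+2\alpha)})$. Hence either risk is at most
$$C\big\{N/n+\delta_\alpha^2+\min(N^{-2\alpha},N^{-2\alpha_0}d^{-2})\big\}, \tag{13}$$
uniformly in $\alpha\in[\alpha_0,\beta]$. As $N/n\le(N/N_0)\delta_\alpha^2$, the upper bound follows.

*Lower bound.* Suppose that $\hat f\in\mathcal P_d$ attains a price $K\ge1$. Let $N$ be the least power of two not below $C'KN_0$, where $C'\ge4$ is a large constant. The first term in (6) is then at most $2C'K$. We show that the second is at most $CK$. This is immediate if $N>n/2$, so assume that $N\le n/2$.

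We first find a polynomial $Q$ of degree less than $d$ such that, for every $\alpha\in\mathcal A=[\alpha_0,\beta]$,
$$Q(0)\ge\tfrac12,\qquad |uQ(u)|\le C\sqrt K\,\delta_\alpha\quad\text{for }|u|\le c_0N^{-\alpha}. \tag{14}$$

For the global risk, $E_0|\hat f|^2\le KN_0\le N/4$. Apply Lemma 3 to the smooth bumps, taken as a single group. Then (14) follows from (8) and $|v|^2\asymp n$.

For the local risk, take $v(x)=\omega(N(x-x_0)+1/2)$, so that $v(x_0)=1$ and $|v|^2\le Cn/N$. As in (8), $uv\in\Lambda^\alpha(M)$ for $|u|\le c_0N^{-\alpha}$. The function $\mu(u)=E_{uv}\hat f(x_0)$ is a polynomial of degree at most $d$. If $C'$ is large enough,
$$\mu'(0)^2=\big(E_0[\hat f(x_0)\langle Y,v\rangle]\big)^2\le K\delta_\beta^2|v|^2\le CKN_0/N\le\tfrac14 .$$
Thus $Q(u)=1-(\mu(u)-\mu(-u))/(2u)$ satisfies (14).

Now fix $\alpha$ and an integer $\kappa>4\beta$. Put
$$A=c_0N^{-\alpha_0},\qquad t=\min(c_0N^{-\alpha},\,c_\kappa A/d).$$
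If $c_0N^{-\alpha}<|u|\le A$, write $|u|=c_0N^{-a}$ with $\alpha_0\le a<\alpha$. Since $n/\ell\le N^{1+2\beta}$,
$$\delta_a/\delta_\alpha\le(n/\ell)^{\alpha-a}\le N^{(1+2\beta)(\alpha-a)}\le(|u|/t)^{1+2\beta}.$$
Use (14) with index $a$ for these $u$, and with index $\alpha$ for smaller $|u|$. This gives
$$|Q(u)|\le C\sqrt K\,(\delta_\alpha/t)\,(|u|/t)^{2\beta}\qquad(t\le|u|\le A).$$
Lemma 2 yields $1/4\le CK\delta_\alpha^2/t^2$. Since $t^2\asymp\min(N^{-2\alpha},N^{-2\alpha_0}d^{-2})$, this proves (6).

*The critical degree.* Write $\bar n=n/\ell$, so that $(d_n^*)^2=\bar nN_0^{-1-2\alpha_0}$. If $d\ge cd_n^*$, take $N=N_0$. The numerator in (6) is then at most $C\min(N^{-2\alpha},N/\bar n)\le C\delta_\alpha^2$, so the price is bounded.

Conversely, let $N=\xi N_0$ with $\xi\ge1$, and put
$$U=\bar nN^{-1-2\alpha_0}d^{-2}=(d_n^*/d)^2\xi^{-1-2\alpha_0}.$$
Define $\alpha\ge\alpha_0$ by $N^{-\alpha}=N^{-\alpha_0}/d$. If $U\ge1$, then $N^{1+2\alpha}\le\bar n\le N^{1+2\beta}$, so $\alpha\le\beta$. The second term in (6) is then at least $U^{2\alpha/(1+2\alpha)}\ge U^{2\alpha_0/(1+2\alpha_0)}$. If $U<1$, the first term exceeds this last quantity. In both cases the expression in braces is at least
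$$\max\{\xi,\ U^{2\alpha_0/(1+2\alpha_0)}\}\ge(d_n^*/d)^{4\alpha_0/(1+2\alpha_0)^2}.\qquad∎$$

### 7.5 Proofs of Theorems 5 and 6

**Proof of Theorem 5:** The degree in the statement equals $N_0^{-\alpha_0}/\delta_{\beta'}$. For sufficiency, use (13) with $N\asymp N_0$. The first entry of the minimum handles $\alpha=\beta$, and the second handles all $\alpha\le\beta'$.

For necessity, a bounded price gives (14) for all $\alpha\in\mathcal A$, with $K$ bounded and $N\asymp N_0$. Put $A=c_0N^{-\alpha_0}$ and $A'=c_0N^{-\beta'}$. As $\beta'<\beta$, there is an $\epsilon>0$ with $A'\ge n^{2\epsilon}\delta_{\beta'}$ for large $n$. Choose an integer $\kappa\ge1/\epsilon$, and let
$$t=\min(n^\epsilon\delta_{\beta'},\,c_\kappa A/d).$$
By (14), $|Q|\le C\delta_{\beta'}/t$ on $t\le|u|\le A'$, and $|Q|\le C/t$ on $A'\le|u|\le A$. Also $(t/A')^\kappa\le1/n\le\delta_{\beta'}^2$. Lemma 2 gives
$$\tfrac14\le Ct^{-2}\big(\delta_{\beta'}^2+(t/A')^\kappa\big)\le C\delta_{\beta'}^2/t^2 .$$
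Hence $t\le C\delta_{\beta'}$. For large $n$ this forces $d\ge cA/\delta_{\beta'}$. ∎

**Proof of Theorem 6:** Let $d$ be the stated degree, let $N$ be the least power of two not below $N_\beta$, and take $A_j=M\sqrt n\,2^{-j(\alpha_0+1/2)}$. Then $A_j^2/d^2\le M^22^{1-h_j}$. So $h_j^3A_j^2/d^2\le Ch_j$, and $\Sigma_2\le C\Sigma_1$.

The first bound in (11) covers the blocks with no exceptional cell. The other blocks are covered by (9), with the first bound of (5) in the role of $A_j$. This proves the global claims.

In (12), the term involving $d$ is absorbed by $h_j$. The calculation following (12) then bounds the local risk by $C\{N/n+(\log n/n)^{2\alpha/(1+2\alpha)}\}$, which has the required order. ∎

### 7.6 Proofs of the Lemmas

**Proof of Lemma 1:** The case $F=0$ is immediate, so let $A>\lambda$. Then $r\le4A/\lambda$. Since $w$ is even, $F$ is a polynomial, and its degree is at most $4hr\le16hA/\lambda\le d$.

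By (3), for $0<t\le B$,
$$0\le w(t)\le1,\qquad w(t)\le(2t/\lambda)^{2h},\qquad 1-w(t)\le(2\lambda/t)^{2h}.$$
Write $X=\theta+Z$. On the event $|X|\le B$, it follows that
$$|F(X)-\theta|\le(1-w(|X|))\,|X|+|Z|\le2\lambda+|Z|. \tag{15}$$

Suppose instead that $t=|X|>B$. As $B\ge2A$, we have $|Z|>t/2>\lambda$. By (3) and the binomial theorem,
$$|w(t)|\le\big(1+2S_r(t/B)^2\big)^{2h}\le(3e^{2t/\lambda})^{2h}\le e^{6ht/\lambda}\le e^{|Z|^2/50}.$$
The last step uses $h\le\lambda^2/625$. In this case, therefore, $|F(X)-\theta|\le4|Z|e^{|Z|^2/50}$.

Combining the two cases, $|F(X)-\theta|^2\le Ce^{|Z|^2/8}$ on the event $|Z|>\lambda/8$. The contribution of this event to either risk is at most
$$Ce^{-\lambda^2/512}\,Ee^{|Z|^2/4}=Ce^{-\lambda^2/512}\,2^{L/2}\le Ce^{-h}.$$

On the event $|Z|\le\lambda/8$ we have $|X|\le B$, and (15) gives (i). On the same event,
$$w(|X|)\le4^{-h}+8|\theta|/\lambda.$$
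Indeed, $|X|\le\lambda/4$ when $|\theta|\le\lambda/8$, and the right side exceeds 1 otherwise. Now (ii) follows from $|F_i(X)-\theta_i|\le|\theta_i|+w(|X|)|Z_i|$. ∎

**Proof of Lemma 2:** By scaling, take $A=1$. The squares of the orthonormal Legendre polynomials on $[-1,1]$ are at most 2 on $[-1/2,1/2]$ ([22], Theorem 7.3.3). So every polynomial $P$ of degree less than $m$ satisfies
$$P(v)^2\le2m\int_{-1}^1P^2\qquad(|v|\le1/2).$$

Let $c_\kappa=1/(24(\kappa+1))$, and let $r$ be the least odd integer not below $c_\kappa/t$. Then $d\le r\le3c_\kappa/t$. The polynomial $P=QS_r^\kappa$ has degree less than $(\kappa+1)r$, so
$$P(v)^2\le\frac1{4t}\int_{-1}^1P^2\qquad(|v|\le t).$$
Thus $[-t,t]$ carries at most half of the integral, and
$$Q(0)^2=P(0)^2\le\frac1{2t}\int_{t\le|u|\le1}Q(u)^2S_r(u)^{2\kappa}\,du.$$
Finally, (3) gives $S_r(u)^{2\kappa}\le|S_r(u)|^{\kappa+1}\le(t/(c_\kappa|u|))^{\kappa+1}$. ∎

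**Proof of Lemma 3:** The mean $m(f)=E_f\hat f$ is a polynomial of degree at most $d$. Its Jacobian at zero is $\Gamma=E_0[\hat fY^T]$. By Bessel's inequality, the sum of the squared entries of $\Gamma$ is at most $E_0|\hat f|^2\le N/4$.

By the Cauchy–Schwarz inequality, the average of $\langle\omega_k,\Gamma\omega_k\rangle/|\omega_k|^2$ over all $k$ is at most $1/2$. The same then holds over some group $G$. Averaging over random signs gives a vector $v=\sum_{k\in G}\pm\omega_k$ with $\langle v,\Gamma v\rangle\le|v|^2/2$. Put
$$Q(u)=1-\frac{\langle v,m(uv)-m(-uv)\rangle}{2u|v|^2}.$$
Then $Q(0)\ge1/2$. Also, $|uQ(u)|\,|v|$ is at most the average of the lengths of the bias vectors at $uv$ and $-uv$. ∎

**Proof of Lemma 4:** Take an estimator in $\mathcal P_d$, and let $m_k(\theta)=E_\theta\hat\theta_k$. The information inequality gives
$$E_\theta(\hat\theta_k-\theta_k)^2\ge(m_k(\theta)-\theta_k)^2+(\partial_km_k(\theta))^2 .$$
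Let $b_k(u)$ be the conditional mean of $m_k(u,\theta_{-k})-u$ given $\Omega_k$, where $\theta_{-k}$ denotes the other coordinates. It is a polynomial of degree at most $d$.

Multiply the display by the indicator of $\Omega_k$, integrate over the prior, and sum over $k\in\mathcal K$. Each $\Omega_k$ lies in $\{f\in\mathcal G\}$ almost surely, so the left side is at most $\sup_{\mathcal G}E|\hat f-f|^2$. By independence and Jensen's inequality, the right side is at least
$$P_0\sum_k\Big\{\int b_k^2\,d\pi_k+\zeta_k(1+b_k'(0))^2\Big\}\ge P_0\sum_k\min_{x\in\mathbb R}\{e_kx^2+\zeta_k(1+x)^2\}.$$
The minimum equals $e_k\zeta_k/(e_k+\zeta_k)$. ∎
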